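\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=3cm]{geometry}
\usepackage{hyperref}

\swapnumbers
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\fg}{\mathfrak{g}}
\newcommand{\fh}{\mathfrak{h}}
\newcommand{\inner}{\operatorname{int}}
\newcommand{\Ad}{\operatorname{Ad}}
\newcommand{\pr}{\mathrm{pr}}
\newcommand{\rme}{\mathrm{e}}
\newcommand{\AC}{\mathcal{A}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\DC}{\mathcal{D}}
\newcommand{\OC}{\mathcal{O}}
\newcommand{\UC}{\mathcal{U}}
\newcommand{\XC}{\mathcal{X}}
\newcommand{\R}{\mathbb{R}}

\begin{document}

\title{On bounded orbits and the bounded control set\\
of a linear control system: an elementary proof}
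\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Suppose that a linear control system on a connected Lie group has a bounded
control set with the identity in its interior. By a theorem of Ayala and
Da~Silva, every orbit that is bounded in both time directions lies in the
closure of this control set. We give a short proof from the definitions. It
uses no periodic controls, no topology on the space of controls, no rank
condition, and no structure theory of nilpotent, solvable or semisimple groups.
\end{abstract}

\section{Introduction}

Let $G$ be a connected Lie group. A linear control system on $G$ is a family of
differential equations
\begin{equation}
\dot x(t)=\XC(x(t))+\sum_{j=1}^m u_j(t)Y^j(x(t)),\qquad u\in\UC,
\tag{$\Sigma_G$}
\end{equation}
in which the flow $\{\varphi_t\}_{t\in\R}$ of the drift $\XC$ consists of
automorphisms and $Y^1,\dots,Y^m$ are right-invariant vector fields. Here $\UC$
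is the set of measurable functions from $\R$ to a compact convex set
$\Omega\subset\R^m$ with $0\in\inner\Omega$.

With bounded controls such a system is often not controllable, and one studies
instead its control sets, the maximal regions of approximate controllability.
These are governed by the unstable, central and stable subgroups $G^+$, $G^0$,
$G^-$ of the drift (see \cite{AS17,ASper,ASZ,DS16,DS26}). Ayala and Da~Silva
\cite[Theorem 3.4]{AS} proved that if a control set $\CC$ is bounded and has
the identity $e$ in its interior, then $\overline{\CC}$ contains every bounded
orbit.

Their argument, the only proof known to us, constructs a bounded orbit for each
periodic control. This is done by passing to a quotient of $G$ and solving an
equation $g\psi(g)^{-1}=x$, with $\psi$ a hyperbolic automorphism, by induction
on the dimension of a nilpotent group. Arbitrary controls are then reached
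through weak$^*$ approximation and a uniqueness statement. The argument also
rests on two earlier theorems. The first says that $G^0$ is reachable from $e$
and controllable to $e$ when the reachable set of $e$ is open, under a finite
center assumption. It is proved by treating the nilpotent, solvable and
semisimple cases in turn \cite{DS16,AS17}, and so is its recent extension
\cite[Theorem 3.9]{DS26}. The second says that $G=G^+G^0G^-$ when $G^0$ is
compact (see \cite{ASZ} and \cite[Proposition 2.1]{AS}).

Our purpose is to prove the theorem of Ayala and Da~Silva without the periodic
construction and without quoting these two results. There are three steps.
\begin{enumerate}
\item The elements whose whole drift orbit preserves $\inner\CC$ by right
translation form a compact group $H$. The linearized drift on $G/H$ has no
imaginary eigenvalue, so $G^0\subset H\subset\inner\CC$.
\item A minor of the adjoint representation has absolute value one on
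$G^+G^0G^-$. This makes that set open and closed, hence equal to $G$.
\item Factoring a limit point of a bounded orbit gives an arbitrarily small
correction that moves the initial point into $\CC$.
\end{enumerate}

Each step has a precedent. The first uses Da~Silva's observation
\cite[Lemma 3.1]{DS16} that the reachable set of $e$ is preserved by right
translation by any element whose drift orbit it contains. The second borrows
from the classical description of the big Bruhat cell of a reductive group as
the set where a minor does not vanish. As for the third, the device of
discarding a stable or unstable factor appears in \cite[Lemma 3.3]{AS} for
periodic controls, and in \cite[Theorem 3.1]{DS23}, where it produces
controlled chains. In both places the initial point is factored. Factoring a
limit point instead is what yields true trajectories for an arbitrary control.

Section 2 fixes the definitions and proves two auxiliary results, one of which
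is the second step. Section 3.1 carries out the other two steps and ends with
the theorem. Section 3.2 is not part of that proof. It recovers, under the same
hypotheses, the consequences drawn in \cite{AS}.

\subsection*{Notations}

The Lie algebra of $G$ is $\fg$, and $\Ad(g)$ is the differential at $e$ of
conjugation by $g$. A subset of $G$ is \emph{bounded} if its closure is compact
or, equivalently, if it is bounded for a left-invariant Riemannian metric. We
count $0$ as an imaginary number.

\section{Preliminaries}

The first two subsections contain only definitions and their immediate
consequences. The third contains the auxiliary results.

\subsection{Decomposition by a flow of automorphisms}

Write $(d\varphi_t)_e=\rme^{t\DC}$, where $\DC$ is a derivation of $\fg$. Then
$\varphi_t(\exp X)=\exp(\rme^{t\DC}X)$. Grouping the generalized eigenspaces of
$\DC$ by the sign of the real part of the eigenvalue gives
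\[
\fg=\fg^+\oplus\fg^0\oplus\fg^-.
\]
Because $\DC$ is a derivation, the summands are subalgebras and
$[\fg^0,\fg^\pm]\subset\fg^\pm$. The corresponding connected Lie subgroups
$G^+$, $G^0$, $G^-$ are the {\bf unstable}, {\bf central} and {\bf stable}
subgroups. We do not need to know that they are closed. They are
$\varphi$-invariant and $G^0$ normalizes $G^\pm$, so
$G^{\pm,0}:=G^\pm G^0=G^0G^\pm$ is the connected Lie subgroup with Lie algebra
$\fg^{\pm,0}:=\fg^\pm\oplus\fg^0$. An element of $G^\pm$ is a finite product of
exponentials of vectors in $\fg^\pm$. Hence, as $t\to+\infty$,
\begin{equation}\label{contract}
\varphi_{t}(g)\to e\quad\text{for } g\in G^-,
\qquad
\varphi_{-t}(g)\to e\quad\text{for } g\in G^+ .
\end{equation}

\subsection{Linear control systems}

Let $\phi_{t,u}(x)$, $t\in\R$, be the solution of $\Sigma_G$ with control $u$
that equals $x$ at time $0$. Each $\phi_{t,u}$ is a homeomorphism of $G$, and
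$\phi_{t+s,u}=\phi_{t,\theta_su}\circ\phi_{s,u}$, where
$\theta_su=u(\cdot+s)$. The zero control gives $\phi_{t,0}=\varphi_t$. Since the
$Y^j$ are right-invariant and the $\varphi_t$ are automorphisms,
\begin{equation}\label{lin}
\phi_{t,u}(xg)=\phi_{t,u}(x)\,\varphi_t(g),\qquad x,g\in G,\ t\in\R .
\end{equation}
The {\bf orbit} of $x$ under $u$ is $\{\phi_{t,u}(x):t\in\R\}$, and the
{\bf reachable set} of $x$ is $\AC(x)=\{\phi_{t,u}(x):t>0,\ u\in\UC\}$.

\begin{definition}\label{def}
A {\bf control set} is a nonempty set $\CC\subset G$ that is maximal among the
sets with the following two properties:
\begin{itemize}
\item[(i)] every $x\in\CC$ admits a control $u$ with $\phi_{t,u}(x)\in\CC$ for
all $t\ge0$;
\item[(ii)] $\CC\subset\overline{\AC(x)}$ for every $x\in\CC$.
\end{itemize}
\end{definition}

From now on $\CC$ is a control set whose interior $W:=\inner\CC$ contains $e$.
We put
\[
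\OC^\pm:=\bigcup_{t\ge0,\ u\in\UC}\phi_{\pm t,u}(W).
\]
Thus $\OC^+$ consists of the points reachable from $W$, and $\OC^-$ of the
points that can be steered into $W$. Both sets are open. Solutions cannot leave
$\OC^+$ in positive time, nor $\OC^-$ in negative time.

\subsection{Two auxiliary results}

The first result is a standard property of control sets (compare
\cite[Chapter 3]{CK}). We include the proof to show that it needs no
accessibility assumption.

\begin{lemma}\label{C}
We have $\overline{\OC^+}=\overline{\AC(e)}$,
$\ \OC^-=\{x:e\in\overline{\AC(x)}\}$, and
$\ \CC=\overline{\OC^+}\cap\OC^-$.
\end{lemma}

\begin{proof}
Write $x\leadsto y$ if $y\in\overline{\AC(x)}$. This relation is reflexive, and
it is transitive by concatenation of controls and continuity of the maps
$\phi_{t,u}$. By (ii), $e\leadsto w\leadsto e$ for all $w\in W$. As $W$ is a
neighborhood of $e$, the first two equalities follow.

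Hence $E:=\overline{\OC^+}\cap\OC^-$ equals $\{x:e\leadsto x\leadsto e\}$. This
set contains $\CC$ and satisfies (ii). It also satisfies (i): a point of $E$
can be steered into $W$, remains in $E$ on the way by transitivity, and can be
kept in $\CC$ afterwards. By maximality, $E=\CC$.
\end{proof}

The second result concerns the drift alone.

\begin{proposition}\label{dec}
If $G^0$ is bounded, then $G=G^{+,0}G^-=G^{-,0}G^+$.
\end{proposition}

\begin{proof}
Let $\pr:\fg\to\fg^-$ be the projection along $\fg^{+,0}$, and consider the
continuous function
\[
\Delta(g):=\bigl|\det\bigl(\pr\circ\Ad(g)|_{\fg^-}\bigr)\bigr|,\qquad g\in G,
\]
with $\Delta\equiv1$ if $\fg^-=0$. For $p\in G^{+,0}$ and $g\in G$ we have
\[
\Delta(pg)=\Delta(p)\Delta(g)
\qquad\text{and}\qquad
\Delta(\varphi_t(g))=\Delta(g).
\]
The first identity holds because $\Ad(p)$ preserves $\ker\pr$. The second holds
because $\Ad(\varphi_t(g))=\rme^{t\DC}\Ad(g)\rme^{-t\DC}$ and $\rme^{t\DC}$
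commutes with $\pr$. By the second identity and \eqref{contract}, $\Delta=1$ on
$G^+$ and on $G^-$. By the first, $\Delta|_{G^0}$ is a homomorphism into the
positive reals. It is bounded, hence trivial. Therefore $\Delta=1$ on
$S:=G^{+,0}G^-=G^+G^0G^-$, and by continuity on $\overline S$.

Let $g\in\overline S$. Since $\Delta(g)\neq0$, we have
$\fg=\fg^{+,0}+\Ad(g)\fg^-$. So the map $G^{+,0}\times G^-\to G$,
$(p,q)\mapsto pgq$, is a submersion at $(e,e)$, and the double coset
$G^{+,0}gG^-$ is a neighborhood of $g$. It therefore meets the double coset
$S$, and so equals $S$. This shows that $\overline S\subset\inner S$. As $G$ is
connected, $S=G$. Taking inverses gives $G=G^-G^0G^+=G^{-,0}G^+$.
\end{proof}

\section{The main result and its consequences}

In this section the control set $\CC$ is bounded and, as before,
$e\in W=\inner\CC$.

\subsection{The main result}

We begin by locating the central subgroup.

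\begin{proposition}\label{central}
The closure of $G^0$ is a compact subset of $W$.
\end{proposition}

\begin{proof}
Consider the $\varphi$-invariant semigroup
\[
H:=\{g\in G:\ W\varphi_t(g)\subset W\ \text{for all }t\in\R\}.
\]
It satisfies $e\in H\subset W$ and $WH=W$.

\smallskip
(a) \emph{$H$ is a compact subgroup.} The inclusion $Wg\subset W$ means that
$zg^{-1}\notin W$ for every $z\notin W$, which is a closed condition on $g$. So
$H$ is closed, and it is compact because $W$ is bounded. For $g\in H$, take a
convergent subsequence $(g^{n_k})$ of the powers of $g$. Then
$g^{-1}=\lim g^{\,n_{k+1}-n_k-1}\in H$.

\smallskip
(b) \emph{If $\{\varphi_t(g):t\in\R\}$ lies in a compact set $K\subset W$, then
$g\in H$.} We use \eqref{lin} and Lemma \ref{C}. For $t>0$ we have
$\phi_{t,u}(e)g=\phi_{t,u}(\varphi_{-t}(g))\in\OC^+$. Thus
$\AC(e)g\subset\OC^+$, and so $\overline{\OC^+}g\subset\overline{\OC^+}$. Next,
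choose a neighborhood $V$ of $e$ with $VK\subset W$. If $x\in\OC^-$, then
$\phi_{t,u}(x)\in V$ for some $t>0$ and $u\in\UC$, whence
$\phi_{t,u}(xg)\in VK\subset W$. Thus $\OC^-g\subset\OC^-$. It follows that
$\CC g\subset\CC$, and therefore $Wg\subset W$. The same reasoning applies to
each $\varphi_s(g)$, so $g\in H$.

\smallskip
(c) \emph{$G^0\subset H$.} Let $\fh$ be the Lie algebra of $H$, which is
$\DC$-invariant. Since $H$ is compact, $G/H$ has a $G$-invariant Riemannian
metric. Let $\varrho$ be its distance and $o=eH$. For $Z\in\fg$, let $|Z|$ be
the norm of the class of $Z$ in $\fg/\fh=T_o(G/H)$. As $W=WH$ is a neighborhood
of $e$, there is $r>0$ such that
\[
K:=\{g\in G:\varrho(go,o)\le r\}
\]
is a compact subset of $W$. The curve $s\mapsto\exp(sZ)o$ is an orbit of a
one-parameter group of isometries, so it has constant speed $|Z|$. Hence
$\exp Z\in K$ whenever $|Z|\le r$.

Suppose that $\fg^0\not\subset\fh$. Then the map induced by $\DC$ on $\fg/\fh$
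has an imaginary eigenvalue. Rescaling the real or imaginary part of an
eigenvector, we obtain $X\in\fg\setminus\fh$ with $|\rme^{t\DC}X|\le r$ for all
$t\in\R$. Thus
\[
\varphi_t(\exp sX)=\exp(s\,\rme^{t\DC}X)\in K
\qquad\text{for all } t\in\R,\ |s|\le1 .
\]
By (b), $\exp sX\in H$ for $|s|\le1$. So $X\in\fh$, a contradiction. Hence
$\fg^0\subset\fh$ and $\overline{G^0}\subset H\subset W$.
\end{proof}

In particular, Proposition \ref{dec} applies. Moreover, $VG^0\subset W$ for
some neighborhood $V$ of $e$. By \eqref{contract} and the invariance of $G^0$,
the drift carries each point of $G^-G^0$ into $VG^0$ in positive time, and each
point of $G^+G^0$ into $VG^0$ in negative time. Therefore
\begin{equation}\label{incl}
G^{-,0}\subset\OC^-\qquad\text{and}\qquad G^{+,0}\subset\OC^+ .
\end{equation}

The next lemma provides the small corrections.

\begin{lemma}\label{half}
Let $x\in G$ and $u\in\UC$.
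\begin{enumerate}
\item If $\{\phi_{t,u}(x):t\ge0\}$ is bounded, then $x$ is in the closure of
$xG^+\cap\OC^-$.
\item If $\{\phi_{t,u}(x):t\le0\}$ is bounded, then $x$ is in the closure of
$xG^-\cap\OC^+$.
\end{enumerate}
\end{lemma}

\begin{proof}
For item 1, choose $t_n\to+\infty$ such that $\phi_{t_n,u}(x)$ converges to
some $y\in G$. By Proposition \ref{dec} and \eqref{incl}, there is $g\in G^+$
with $yg\in G^{-,0}\subset\OC^-$. The points $x_n:=x\varphi_{-t_n}(g)\in xG^+$
tend to $x$ by \eqref{contract}, and \eqref{lin} gives
\[
\phi_{t_n,u}(x_n)=\phi_{t_n,u}(x)\,g\longrightarrow yg .
\]
Since $\OC^-$ is open, for large $n$ it contains $\phi_{t_n,u}(x_n)$, and hence
also $x_n$. Item 2 is proved in the same way, with $t_n\to-\infty$ and the
superscripts $+$ and $-$ exchanged.
\end{proof}

We arrive at the theorem of Ayala and Da~Silva.

\begin{theorem}\label{main}
Let $\CC$ be a bounded control set of a linear control system $\Sigma_G$ on a
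connected Lie group, and suppose that $e\in\inner\CC$. Then every bounded orbit
of $\Sigma_G$ lies in $\overline{\CC}$.
\end{theorem}

\begin{proof}
Let $x$ be any point of a bounded orbit. After shifting the control, this orbit
is $\{\phi_{t,u}(x):t\in\R\}$. For every $g\in G^+$, the curve
$\phi_{t,u}(xg)=\phi_{t,u}(x)\varphi_t(g)$ is bounded for $t\le0$, by
\eqref{contract}. So $xG^+\subset\overline{\OC^+}$ by item 2 of Lemma
\ref{half}, and Lemma \ref{C} gives
\[
xG^+\cap\OC^-\subset\overline{\OC^+}\cap\OC^-=\CC .
\]
By item 1 of Lemma \ref{half}, $x$ is in the closure of the left-hand side.
\end{proof}

\subsection{Consequences of the main result}

For completeness we deduce the description, given in \cite[Section 3.2]{AS}, of
the {\bf lift}
\[
L(\CC):=\{(u,x)\in\UC\times G:\ \phi_{t,u}(x)\in\overline{\CC}
\text{ for all }t\in\R\}.
\]
Two standard facts enter only now. First, $\UC$ is compact and metrizable in
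the weak$^*$ topology, and the control flow
$\Phi_t(u,x)=(\theta_tu,\phi_{t,u}(x))$ is continuous \cite[Chapter 4]{CK}. In
particular, $L(\CC)$ is compact. Second, a flow of automorphisms of a compact
connected Lie group consists of inner automorphisms \cite{Iw}, and so preserves
any bi-invariant metric. We write $G^{+,-}:=G^+G^-$.

\begin{lemma}\label{B}
The group $G^0$ is compact and is exactly the set of points with bounded
$\varphi$-orbit. The set $G^{+,-}$ is closed and meets each coset $xG^0$ in
exactly one point.
\end{lemma}

\begin{proof}
The points with bounded $\varphi$-orbit form a subgroup $B\supset G^0$. By
Theorem \ref{main} with $u=0$, $B=\bigcap_t\varphi_t(\overline{\CC})$, so $B$
is a compact Lie group. The flow is isometric on the identity component of $B$,
which is open in $B$. Hence \eqref{contract} gives $B\cap G^\pm=\{e\}$.

Write $b\in B$ as $b=g_+g_-g_0$, with $g_\pm\in G^\pm$ and $g_0\in G^0$. The
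orbit of $g_+=b(g_-g_0)^{-1}$ is bounded in both time directions, so $g_+=e$.
Then $g_-\in B$, so $g_-=e$. Thus $B=G^0$. The case $b=e$ shows that
$G^+\cap G^{-,0}=G^-\cap G^0=\{e\}$. Therefore the product maps
$G^+\times G^{-,0}\to G$ and $G^-\times G^0\to G^{-,0}$ are bijective. They are
local diffeomorphisms, since the Lie algebras of the factors are complementary.
So the product map $G^+\times G^-\times G^0\to G$ is a diffeomorphism, which
proves the last assertion.
\end{proof}

\begin{corollary}
Under the hypotheses of Theorem \ref{main}, for each $u\in\UC$ exactly one
point $x(u)\in G^{+,-}$ has a bounded orbit under $u$. The map
\[
\Psi:\UC\times G^0\to L(\CC),\qquad \Psi(u,g)=(u,x(u)g),
\]
is a homeomorphism, and $\overline{\CC}=\{x(u)g:u\in\UC,\ g\in G^0\}$. If
$G^{+,-}$ is a subgroup, then $\Psi$ conjugates the control flow induced on
$G/G^{+,-}\cong G^0$ with $\Phi|_{L(\CC)}$.
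\end{corollary}

\begin{proof}
Fix $u$ and $n\geq1$. Since $G=G^-G^{+,0}$, there is $p\in G^{+,0}$ such that
$\phi_{2n,\theta_{-n}u}(p)=\phi_{2n,\theta_{-n}u}(e)\varphi_{2n}(p)$ belongs to
$G^-$. By \eqref{incl}, the solution with control $u$ that equals $p$ at time
$-n$ stays in $\OC^+\cap\OC^-\subset\CC$ during $[-n,n]$. Let $x$ be an
accumulation point, as $n\to\infty$, of the values of these solutions at time
$0$. Then $(u,x)\in L(\CC)$.

By \eqref{lin} and Lemma \ref{B}, the points with bounded orbit under $u$ form
the coset $xG^0$, which meets $G^{+,-}$ in a single point $x(u)$. By Theorem
\ref{main}, this coset is the fiber of $L(\CC)$ over $u$, so $\Psi$ is
bijective. The map $u\mapsto x(u)$ is continuous because its graph
$L(\CC)\cap(\UC\times G^{+,-})$ is compact. Thus $\Psi$ is a continuous
bijection between compact metrizable spaces, hence a homeomorphism.

Each point of $\AC(e)\cap\OC^-\subset\CC$ lies on a bounded orbit: rest at $e$,
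move to the point, and then remain in $\CC$. These points are dense in $\CC$,
by Lemma \ref{C} and the openness of $\OC^-$. So the compact set $L(\CC)$
projects onto $\overline{\CC}$.

Finally, if $G^{+,-}$ is a subgroup, then it is closed and $\varphi$-invariant,
and it is normal because $G^0$ normalizes it. The projection
$\pi:G\to G/G^{+,-}\cong G^0$ maps solutions of $\Sigma_G$ to solutions of the
induced system with the same control. Since $\Psi^{-1}(u,x)=(u,\pi(x))$, the
map $\Psi$ is a conjugacy.
\end{proof}

\begin{remark}
Compactness of $G^0$ is a standing assumption in \cite[Section 3]{AS}, whereas
here it is derived. The proof in \cite{AS} also uses that $\AC(e)$ is open.
Without a rank condition this is stronger than $e\in\inner\CC$. For example,
take $G=\R^2/\mathbb{Z}^2$, $\XC=0$ and a single control vector of irrational
slope. Then $\CC=G$, while $\AC(e)$ is a dense line. The proof of Theorem
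\ref{main} above covers such systems as well.
\end{remark}

\begin{thebibliography}{9}

\bibitem{AS} V.~Ayala and A.~Da Silva, \emph{On the structural properties of
the bounded control set of a linear control system}, arXiv:2002.00436.

\bibitem{AS17} V.~Ayala and A.~Da Silva, \emph{Controllability of linear
systems on Lie groups with finite semisimple center}, SIAM J. Control Optim.
55 (2017).

\bibitem{ASper} V.~Ayala and A.~Da Silva, \emph{Central periodic points of
linear systems}, arXiv:2001.09539.

\bibitem{ASZ} V.~Ayala, A.~Da Silva and G.~Zsigmond, \emph{Control sets of
linear systems on Lie groups}, arXiv:1412.3179.

\bibitem{CK} F.~Colonius and W.~Kliemann, \emph{The Dynamics of Control},
Birkh\"auser, Boston, 2000.

\bibitem{DS16} A.~Da Silva, \emph{Controllability of linear systems on solvable
Lie groups}, SIAM J. Control Optim. 54 (2016); arXiv:1411.5979.

\bibitem{DS23} A.~Da Silva, \emph{The chain control set of a linear control
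system}, arXiv:2306.12936.

\bibitem{DS26} A.~Da Silva, \emph{Open reachable sets and control sets for
linear control systems on Lie groups}, arXiv:2612.26591.

\bibitem{Iw} K.~Iwasawa, \emph{On some types of topological groups}, Ann. of
Math. 50 (1949), 507--558.

\end{thebibliography}

\end{document}
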